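# Action–outcome coupling over time: the exact prescriptive ceiling for discounted decision problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Dang, Phung, Nguyen and Nguyen bound what any policy can gain over a reference design by a multiple of $\sqrt{C\,\mathcal D_{\rm seq}}$. Here $\mathcal D_{\rm seq}$ is the action–outcome coupling and $C$ is the concentrability coefficient of the unknown optimal policy. We determine the largest possible gain exactly, for every coupling, discount factor $\gamma$, smallest action probability $p$, reward range and concentrability bound. The factor $\sqrt C$ is sharp only when $C\le(1-\gamma p)/(1-\gamma)$. For large $C$ the sharp factor has order $C^{(1-\log\gamma/\log p)/2}$ if $\gamma>p$, has order $\sqrt{\log C}$ if $\gamma=p$, and stays bounded if $\gamma<p$. With bounded rewards no concentrability assumption is needed, and the ceiling vanishes with the coupling at an explicit optimal rate. We also find the exact concentrability-free ceiling against an arbitrary incumbent. The proof replaces the occupancy ratio by a process that is monotone along every trajectory.

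## 1. Introduction

An organisation deciding whether to fund offline reinforcement learning needs an upper bound on what the programme could earn. Dang et al. [1] obtain one from the action–outcome coupling, the average variance of the action value under a reference design $\rho$. With $c_\rho=\sqrt{(1-\rho_{\min})/\rho_{\min}}$, their Theorem 1 gives

$$V^{\pi^\star}(\mu)-V^\rho(\mu)\le\frac{c_\rho}{1-\gamma}\sqrt{C\,\mathcal D_{\rm seq}},\qquad C=\max_s\frac{d^{\pi^\star}(s)}{d^\rho(s)}. \tag{1}$$

For single-step decisions it also bounds the gain over any incumbent by $2c_\rho\sqrt{\mathcal D}$.

Inequality (1) is sharp at $\gamma=0$, but it is hard to use for sequential decisions. The coefficient $C$ depends on the policy that the programme is supposed to find, and it can be exponentially large in the number of states. The bound also overlooks a constraint: the ratio $d^{\pi^\star}/d^\rho$ can become large only after many decisions, and by then rewards have been discounted.

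This paper makes four contributions: (i) the exact ceiling as a function of the coupling, discount, design, reward range and concentrability bound, with instances that attain it (Theorem 1(a), (c)); (ii) the exact ceiling against an arbitrary incumbent when concentrability is unrestricted (Theorem 1(b), (c)); (iii) the sharp replacement for $C$ in (1), and optimal ceilings that do not involve $C$ (Corollaries 1 and 2); and (iv) an exact ceiling under a Doeblin mixing condition (Corollary 3).

## 2. Related work

*Variance bounds on the value of targeting.* The single-step ceiling of [1] rests on the Laguerre–Samuelson inequality. For two treatments, related bounds use the variance of the treatment effect [2, 3]. At $\gamma=0$ our incumbent bound is a weighted form of the classical bound on the range by the standard deviation [4], and we claim no novelty for that case. Li [5] uses the per-state action-value variance to study how many draws reveal a good action.

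*Performance bounds under distribution shift.* The standard argument combines the performance difference lemma [6] with a change of measure. It pays a supremum or an $L^2$ norm of a density ratio [6, 7, 8], and (1) is of this type. Trust-region bounds [9] avoid the ratio but involve the largest advantage over all states, which a small coupling does not make small. Our cap $b_0$ below comes from the overlap argument behind the tight simulation lemma of Lobel and Parr [10].

*Overlap against forgetting.* The closest work on the exponents concerns off-policy evaluation. Hu and Wager [11] obtain minimax rates by balancing the growth of importance weights against mixing. Mehrabi and Wager [12] derive polynomial tails for the stationary density ratio from action overlap and mixing, and find a change of regime where the ratio ceases to be square-integrable. Our exponents reflect the same balance, with discounting in place of mixing. Those papers give rates for an estimation problem. We solve the extremal problem for the value gap with no loss of constants, and we know of no earlier solution.

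*Censorship.* Our extremal law pools one tail of a distribution and leaves the rest unchanged. This structure, and the convex-majorant certificate in Step 4 of Lemma 2, come from Bayesian persuasion [13, 14]. The new device is the monotone process in Steps 1–3 of that lemma, which lets concentrability and the reward range be used together.

## 3. The setting and the ceiling function

### 3.1. Setting and notation

Consider a Markov decision process (MDP) with finitely or countably many states, finitely many actions, kernel $P$, bounded mean reward $R$, discount $\gamma\in[0,1)$ and initial law $\mu$. Policies are stationary. A policy $\pi$ has state kernel $P^\pi$, value $V^\pi$ and normalised occupancy $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s)$. Following [1], the coupling of the reference design $\rho$ is

$$\mathcal D_{\rm seq}=\mathbb E_{s\sim d^\rho}\operatorname{Var}_{a\sim\rho(\cdot\mid s)}Q^\rho(s,a).$$

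Throughout, $T$ is independent of the trajectory and $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Under $\pi$, the state $s_T$ has law $d^\pi$.

### 3.2. Assumptions

Fix $p\in(0,1)$, $C\in[1,\infty]$ and $B\in(0,\infty]$. Table 1 lists the assumptions. When $\gamma=0$ all occupancies equal $\mu$, and we set $C=1$.

**Table 1.** Assumptions, and when they impose no restriction.

| # | Assumption | No restriction when |
|---|---|---|
| A1 | $p\,\pi(a\mid s)\le\rho(a\mid s)$ for all $s,a$ | $p=\rho_{\min}$ |
| A2 | $d^\pi(s)\le C\,d^\rho(s)$ for all $s$ | $C=\infty$ |
| A3 | $R$ takes values in an interval of length $B$ | $B=\infty$ |

The setting of (1) is $p=\rho_{\min}$ and $B=\infty$. A larger $p$ describes policies constrained to stay near the design. We write

$$c=\sqrt{\frac{1-p}{p}},\qquad C_0=\frac1{\mathbb E\,p^T}=\frac{1-\gamma p}{1-\gamma},\qquad b_0=B\Big(1-\frac p{C_0}\Big)=\frac{B(1-p)}{1-\gamma p}.$$

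### 3.3. The ceiling function

The following variable will turn out to be the least favourable version of the ratio $d^\rho(s_T)/d^\pi(s_T)$.

**Definition 1** (Extremal ratio). *If $C\le C_0$, let $X\equiv1/C$. If $C=\infty$, let $X=p^T$. If $C_0<C<\infty$, let $n\ge0$ be the integer with $C_0\le Cp^n<C_0/p$, and put*

$$m=\frac{1-1/C_0}{1-1/(Cp^n)}\in(\gamma,1],\qquad q=\frac{m-\gamma}{1-\gamma}.$$

*Let the event $\mathcal P$ consist of $\{T>n\}$ and a fraction $q$ of $\{T=n\}$. Set $X=1/C$ on $\mathcal P$ and $X=p^T$ elsewhere.*

In the last case $\Pr(\mathcal P)=\gamma^nm$ and

$$\mathbb E[p^T;\mathcal P]=(\gamma p)^n\big(1/C_0-(1-m)\big)=\Pr(\mathcal P)/C. \tag{2}$$

So $X$ replaces the smallest values of $p^T$ by their mean. In every case $1/C\le X\le1$ and $\mathbb EX=1/\min\{C,C_0\}$.

**Definition 2** (Ceiling functions). *For a random variable $Y\in(0,1]$ and a cap $b\in(0,\infty]$, let*

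$$F(D;Y,b)=\sup\big\{\mathbb E\xi:\ 0\le\xi\le b,\ \mathbb E[Y\xi^2]\le c^2D\big\}.$$

*Let $\tilde x_0=1-p$ and $\tilde x_t=p^t$ for $t\ge1$. Define*

$$\Phi(D)=F\big(D;X,B(1-p\,\mathbb EX)\big),\qquad \Psi(D)=\min\big\{B,\ 2F(D/2;\tilde x_T,b_0)\big\}.$$

These functions are explicit. Suppose $b<\infty$. If $c^2D\ge b^2\mathbb EY$, then $F=b$. Otherwise

$$F=\mathbb E\xi_\lambda,\qquad \xi_\lambda=\min\{\lambda/Y,\,b\},\qquad\text{where }\ \mathbb E[Y\xi_\lambda^2]=c^2D. \tag{3}$$

Such a $\lambda\in[0,b]$ exists by continuity. It is optimal because $\xi_\lambda$ maximises $2\lambda\xi-Y\xi^2$ pointwise on $[0,b]$. By truncation, $F(D;Y,b)$ increases to $F(D;Y,\infty)$ as $b\to\infty$. Cauchy–Schwarz, with $\xi$ proportional to a truncation of $1/Y$, gives $F(D;Y,\infty)=c\sqrt{D\,\mathbb E[1/Y]}$ for $D>0$. Always $F(0;Y,b)=0$.

## 4. Theory

### 4.1. The exact prescriptive ceiling

**Theorem 1** (Exact ceiling).

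(a) *Under A1–A3,*
$$(1-\gamma)\big(V^\pi(\mu)-V^\rho(\mu)\big)\le\Phi(\mathcal D_{\rm seq}).$$

(b) *Let $p\le\frac12$, let both $\pi$ and an incumbent $\pi'$ satisfy A1, and assume A3. Then*
$$(1-\gamma)\big(V^\pi(\mu)-V^{\pi'}(\mu)\big)\le\Psi(\mathcal D_{\rm seq}).$$

(c) *For all parameter values and every $D\ge0$, the suprema of the left sides over finite MDPs that satisfy the respective hypotheses and have $\mathcal D_{\rm seq}\le D$ equal $\Phi(D)$ and $\Psi(D)$. Both are attained if $B<\infty$, and the first is also attained if $C<\infty$.*

*In (c), $\rho$ may be any state-independent design that gives mass $p$ to one action, or to two actions for part (b). For part (a), $\pi$ may be taken optimal.*

*Proof.* Concentrability bounds the occupancy ratio at each state, and that ratio depends on the past of the trajectory. The reward range bounds the discounted sum of future advantages. Lemma 2 replaces the ratio by a non-increasing adapted process whose law is no worse than that of $X$. Monotonicity allows the bound on future advantages to be applied by summation by parts, and (a) follows by Lagrangian duality. Part (b) uses the difference of two likelihood-ratio martingales. For (c), a chain with an exit at every state realises the optimiser (3). Appendices A.1–A.5 give the full argument. □

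### 4.2. The price of concentrability

Let $\kappa=\log\gamma/\log p$. The implied constants in $\asymp$ depend only on $\gamma$, $p$ and, when it is finite, $B$.

*Corollary* 1 (Sharp form of (1)). Under A1 and A2 with $C<\infty$,

$$V^\pi(\mu)-V^\rho(\mu)\le\frac{c}{1-\gamma}\sqrt{\Gamma\,\mathcal D_{\rm seq}},\qquad\Gamma=\mathbb E[1/X],$$

and $\Gamma$ cannot be lowered. If $C\le C_0$, then $\Gamma=C$. If $C>C_0$, then with $n$ as in Definition 1,

$$\Gamma=1+(1-p)\sum_{t=1}^n\Big(\frac\gamma p\Big)^t+\frac{(1-p)\gamma^{n+1}}{1-\gamma p}\,C\ <\ C. \tag{4}$$

As $C\to\infty$, $\Gamma\asymp C^{1-\kappa}$ if $\gamma>p$, $\Gamma\asymp\log C$ if $\gamma=p$, and $\Gamma\to p(1-\gamma)/(p-\gamma)$ if $0<\gamma<p$.

### 4.3. Ceilings without concentrability

*Corollary* 2 (No condition on occupancies). Assume A1, and let $\gamma>0$ and $C=\infty$.

(i) If $\gamma<p$, then whatever the reward range,

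$$V^\pi(\mu)-V^\rho(\mu)\le\sqrt{\frac{(1-p)\,\mathcal D_{\rm seq}}{(1-\gamma)(p-\gamma)}},\qquad V^\pi(\mu)-V^{\pi'}(\mu)\le\sqrt{\frac{2\,\mathcal D_{\rm seq}}{p-\gamma}},$$

the second under the hypotheses of Theorem 1(b). Both constants are sharp. If $\gamma\ge p$ and $B=\infty$, then $\Phi(D)=\infty$ for every $D>0$.

(ii) If $B<\infty$, then as $D\to0$,

$$\Phi(D)\asymp\begin{cases}\sqrt D,&\gamma<p,\\ \sqrt{D\log(1/D)},&\gamma=p,\\ D^{\log\gamma/\log(\gamma p)},&\gamma>p.\end{cases}$$

With bounded rewards, a small coupling therefore always forces a small gain, uniformly in the number of states. A square-root law holds precisely when $\gamma<p$.

*Remark* 1 (Single-step decisions). At $\gamma=0$, $\Phi(D)=\min\{(1-p)B,c\sqrt D\}$ and $\Psi(D)=\min\{B,\sqrt{2D/p}\}$. For a uniform design on $K$ actions, the incumbent constant $2\sqrt{K-1}$ of [1] becomes $\sqrt{2K}$.

### 4.4. Mixing shortens the horizon

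*Corollary* 3 (Doeblin condition). Suppose $P(\cdot\mid s,a)\ge\delta\nu$ for all $s,a$, where $\nu$ is a probability law and $\delta\in[0,1)$. Then Theorem 1 holds, including exactness within this class, with its left sides unchanged and with $\Phi$ and $\Psi$ computed at the discount $\gamma(1-\delta)$.

For $\delta>0$, the ceiling on the gain per decision thus remains informative as $\gamma\to1$.

## 5. The ceiling in an audit

Both ceilings are non-decreasing in $D$, so an upper confidence limit for the coupling gives one for the gain. With $p=\rho_{\min}$ and $C=\infty$, the inputs are the coupling, design, discount and reward range. None of them refers to the optimal policy. The economic gate of [1] can therefore be applied to a sequential objective without knowing $C$.

When a bound on $C$ is available, Table 2 shows the effect of (4). The reduction is modest when $p$ is small and $\gamma$ is near one. By Theorem 1(c), no argument using the same inputs can do better.

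**Table 2.** The sharp coefficient $\Gamma$, and the factor $\sqrt{C/\Gamma}$ by which it lowers the ceiling.

| $p$ | $\gamma$ | $C_0$ | $\Gamma$ at $C=10^2$ | factor | $\Gamma$ at $C=10^4$ | factor |
|---|---|---|---|---|---|---|
| 0.25 | 0.9 | 7.75 | 82.1 | 1.10 | 5771 | 1.32 |
| 0.50 | 0.9 | 5.50 | 65.4 | 1.24 | 3254 | 1.75 |
| 0.80 | 0.9 | 2.80 | 23.0 | 2.09 | 269 | 6.10 |
| 0.50 | 0.5 | 1.50 | 4.52 | 4.70 | 7.81 | 35.8 |

## 6. Discussion

The extremal instances show how value can escape a coupling measurement. The advantage is spread along a path that the design follows for $t$ steps with probability $p^t$. It grows like $p^{-t}$ until concentrability or the reward range stops it. The contributions to the gain scale as $(\gamma/p)^t$, which explains the transition at $\gamma=p$.

The results have four limitations. (i) They concern the population coupling, and its estimation is a separate problem. (ii) Exactness is in the worst case. More information can give a lower ceiling, for example a small state space or the $d^{\pi^\star}$-weighted variance in the intermediate inequality of [1, Theorem 1(c)]. (iii) Against an incumbent, with both policies satisfying A2 for a finite $C$, Theorem 1 gives the bound $\min\{\Psi,2\Phi\}$. We do not determine the exact value in that case. (iv) As in [1], a low ceiling can justify stopping a programme, but a high one does not show that a good policy can be learned.

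## Appendix A. Proofs for Section 4

Write $A=Q^\rho-V^\rho$, $\alpha(s)=\sum_a\pi(a\mid s)A(s,a)$ and $g=(1-\gamma)(V^\pi(\mu)-V^\rho(\mu))$. Trajectories follow $\pi$ unless a subscript says otherwise. The performance difference lemma [6] states that, from any initial state $s$,

$$(1-\gamma)\big(V^\pi(s)-V^\rho(s)\big)=\mathbb E[\alpha(s_T)\mid s_0=s]. \tag{5}$$

In particular $g=\mathbb E\alpha(s_T)$.

It suffices to prove Theorem 1 for $B<\infty$. Every instance has a finite reward range, and $\Phi$ and $\Psi$ increase to their values at $B=\infty$. If $C<\infty$, the optimiser $\lambda/X$ for $B=\infty$ is bounded, so $\Phi(D)$ reaches its limit at a finite $B$. We therefore take $B<\infty$ in Appendices A.1–A.5.

### Appendix A.1. Two bounds on the advantage

**Lemma 1.** *Assume A1 and A3.*

(i) *$\alpha(s)^2\le c^2\operatorname{Var}_{a\sim\rho}Q^\rho(s,a)$ for every $s$.*

(ii) *Let $0\le w_0\le w_1\le\cdots$ be uniformly bounded, with $w_t$ a function of $s_0,\dots,s_t$. Then $\mathbb E[w_T\alpha(s_T)]\le b_0\,\mathbb Ew_T$.*

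*Proof.* (i) The ratio $r=\pi(a\mid s)/\rho(a\mid s)$ lies in $[0,1/p]$ and has $\rho$-mean one, so its variance is at most $1/p-1=c^2$. Since $\alpha(s)=\mathbb E_{a\sim\rho}[(r-1)A(s,a)]$, Cauchy–Schwarz gives the claim.

(ii) From any initial state, the law of $(s_t,a_t)$ under $\rho$ dominates $p^{t+1}$ times its law under $\pi$. The two expected rewards at time $t$ therefore differ by at most $B(1-p^{t+1})$. Averaging over $T$ shows that (5) is at most $b_0$ for every $s$. Put $w_{-1}=0$ and write $w_t$ as the sum of its increments. The Markov property gives

$$\mathbb E\big[w_T(\alpha(s_T)-b_0)\big]=\sum_{u\ge0}\gamma^u\,\mathbb E\Big[(w_u-w_{u-1})\big((1-\gamma)(V^\pi-V^\rho)(s_u)-b_0\big)\Big]\le0.\qquad\square$$

### Appendix A.2. A monotone version of the occupancy ratio

Let $L(s)=d^\rho(s)/d^\pi(s)$ on the states with $d^\pi(s)>0$. In this subsection all sums run over those states.

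**Lemma 2.** *Assume A1 and A2 with $C>C_0$. There is a bounded positive process $Z_t$, a function of $s_0,\dots,s_t$, such that:*

(i) *$Z_0\ge Z_1\ge\cdots\ge1/C$;*

(ii) *$\mathbb E[Z_T\mid s_T]\le L(s_T)$;*

(iii) *$\mathbb Ef(Z_T)\le\mathbb Ef(X)$ for every convex non-increasing $f:[0,\infty)\to\mathbb R$.*

*Proof.* If $C=\infty$, take $Z_t=p^t$. Property (ii) holds because $\Pr_\rho(s_t=s)\ge p^t\Pr_\pi(s_t=s)$, and the others are immediate. Now let $C<\infty$ and $\ell=1/C$, so that $L\ge\ell$. Here $\gamma>0$, by the convention of §3.2.

Let $Y_t$ be a function of $s_0,\dots,s_t$ with $Y_T$ integrable, and let $Y_{-1}$ be a constant. Separating $T=0$ from $T\ge1$ gives

$$\mathbb E[Y_{T-1};s_T=s]=(1-\gamma)\mu(s)Y_{-1}+\gamma\sum_u\mathbb E[Y_T;s_T=u]\,P^\pi(u,s). \tag{6}$$

*Step 1: construction.* Put $L_t=L(s_t)$, $L_{-1}=1/p$ and $\bar L(s)=\mathbb E[L_{T-1}\mid s_T=s]$. Then $\bar L\ge\ell$. By (6), the inequality $pP^\pi\le P^\rho$ and the flow equation $d^\rho=(1-\gamma)\mu+\gamma d^\rho P^\rho$,

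$$p\,d^\pi(s)\bar L(s)=(1-\gamma)\mu(s)+\gamma\sum_ud^\rho(u)\,pP^\pi(u,s)\le d^\rho(s).$$

Hence $p\bar L\le L$. Define

$$\theta(s)=\min\Big\{p,\ \frac{L(s)-\ell}{\bar L(s)-\ell}\Big\}\in[0,p],$$

with $\theta(s)=p$ when $\bar L(s)=\ell$. Then

$$\theta(\bar L-\ell)\le L-\ell,\qquad (p-\theta)(\bar L-\ell)\le(1-p)\ell. \tag{7}$$

The first inequality holds by definition. The second is trivial if $\theta=p$. Otherwise its left side equals $p\bar L-L+(1-p)\ell$, and $p\bar L\le L$. Now set

$$Z_{-1}=1/p,\qquad Z_t=\ell+\theta(s_t)(Z_{t-1}-\ell).$$

Since $0\le\theta<1$, property (i) holds.

*Step 2: conditional means.* Let $h(s)=\mathbb E[Z_T-L_T;s_T=s]$, which is summable. The first inequality of (7), followed by (6), gives

$$h(s)\le\theta(s)\,\mathbb E[Z_{T-1}-L_{T-1};s_T=s]=\theta(s)\,\gamma\sum_uh(u)P^\pi(u,s).$$

Taking positive parts and summing yields $\sum_sh_+(s)\le\gamma\sum_sh_+(s)$. So $h\le0$, which is (ii). By (6) again, $\bar Z(s):=\mathbb E[Z_{T-1}\mid s_T=s]\le\bar L(s)$.

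*Step 3: comparison with $p^T$.* The second inequality of (7) and $\bar Z\le\bar L$ give $(p-\theta)\bar Z\le(1-\theta)\ell$. With $\theta$ and $\bar Z$ evaluated at $s_T$, it follows that

$$Z_T=\theta Z_{T-1}+(1-\theta)\ell\ \ge\ \frac\theta p\,(pZ_{T-1})+\Big(1-\frac\theta p\Big)\,p\bar Z.$$

Let $f$ be convex and non-increasing. Apply $f$ and use convexity. Jensen's inequality gives $f(p\bar Z)\le\mathbb E[f(pZ_{T-1})\mid s_T]$, so

$$\mathbb Ef(Z_T)\le\mathbb Ef(pZ_{T-1})=(1-\gamma)f(1)+\gamma\,\mathbb Ef(pZ_T).$$

The function $x\mapsto f(px)$ is again convex and non-increasing. Iterating $N$ times,

$$\mathbb Ef(Z_T)\le\sum_{t<N}(1-\gamma)\gamma^tf(p^t)+\gamma^Nf(0).$$

Letting $N\to\infty$ gives $\mathbb Ef(Z_T)\le\mathbb Ef(p^T)$.

*Step 4: comparison with $X$.* We have $p^n\ge C_0\ell>\ell$. Let $\psi$ equal $f$ on $[p^n,\infty)$. On $[0,p^n]$, let it be the affine function that agrees with $f$ at $\ell$ and at $p^n$. Then $\psi$ is convex and non-increasing, and $\psi\ge f$ on $[\ell,\infty)$. By (i) and Step 3,

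$$\mathbb Ef(Z_T)\le\mathbb E\psi(Z_T)\le\mathbb E\psi(p^T).$$

On $\mathcal P$ we have $p^T\le p^n$, where $\psi$ is affine, so (2) gives $\mathbb E[\psi(p^T);\mathcal P]=f(\ell)\Pr(\mathcal P)$. Off $\mathcal P$ we have $X=p^T\ge p^n$, where $\psi=f$. Hence $\mathbb E\psi(p^T)=\mathbb Ef(X)$, which proves (iii). □

### Appendix A.3. Proof of Theorem 1(a)

*Case $C\le C_0$.* Here $\Phi(D)=\min\{B(1-p/C),c\sqrt{CD}\}$. By Jensen's inequality, A2 and Lemma 1(i), $g^2\le\mathbb E\alpha(s_T)^2\le Cc^2\mathcal D_{\rm seq}$. This is the argument of [1]. Also $d^\rho(s)\rho(a\mid s)\ge(p/C)\,d^\pi(s)\pi(a\mid s)$. The gain $g$ is the difference of the mean rewards under these two state–action laws, so $g\le B(1-p/C)$.

*Case $C>C_0$.* The cap in the definition of $\Phi$ is now $b_0$. Lemmas 1(i) and 2(ii) give

$$c^2\mathcal D_{\rm seq}\ge\mathbb E\big[L(s_T)\alpha(s_T)^2\big]\ge\mathbb E\big[Z_T\,\alpha(s_T)^2\big]. \tag{8}$$

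If $\mathcal D_{\rm seq}=0$, then $g=0$ because $Z_T>0$. If $c^2\mathcal D_{\rm seq}\ge b_0^2\,\mathbb EX$, then $g\le b_0=\Phi(\mathcal D_{\rm seq})$ by Lemma 1(ii) with $w\equiv1$. Otherwise take $\lambda>0$ from (3), with $Y=X$ and $D=\mathcal D_{\rm seq}$, and define

$$f(x)=\max_{0\le\xi\le b_0}(2\lambda\xi-x\xi^2),\qquad \zeta_t=\min\{\lambda/Z_t,b_0\},\qquad w_t=\lambda-Z_t\zeta_t=(\lambda-b_0Z_t)_+.$$

The function $f$ is a maximum of non-increasing affine functions, so it is convex and non-increasing. By Lemma 2(i), $w_t$ is non-decreasing. Moreover $b_0w_t=\zeta_tw_t$, since $w_t>0$ only when $\zeta_t=b_0$. Using (8), the inequality $\alpha^2\ge2\zeta\alpha-\zeta^2$, Lemma 1(ii) and Lemma 2(iii) in turn,

$$\begin{aligned}
2\lambda g-c^2\mathcal D_{\rm seq}
&\le\mathbb E\big[2w_T\alpha(s_T)+Z_T\zeta_T^2\big]\\
&\le\mathbb E\big[2w_T\zeta_T+Z_T\zeta_T^2\big]=\mathbb Ef(Z_T)\\
&\le\mathbb Ef(X)=2\lambda\Phi(\mathcal D_{\rm seq})-c^2\mathcal D_{\rm seq}.
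\end{aligned}$$

Hence $g\le\Phi(\mathcal D_{\rm seq})$. □

### Appendix A.4. Proof of Theorem 1(b)

Let $\Delta_t=\mathbb E_\pi A(s_t,a_t)-\mathbb E_{\pi'}A(s_t,a_t)$. By (5), the left side of (b) is $\mathbb E\Delta_T$. It is at most $B$ by A3, and $B\le2b_0$ because $p\le\frac12$. It vanishes if $\mathcal D_{\rm seq}=0$, since by A1 both policies visit only state–action pairs that $\rho$ visits.

We may therefore assume that (3) applies with some $\lambda>0$:

$$\xi_t=\min\{\lambda/\tilde x_t,b_0\},\qquad y_t=\tilde x_t\xi_t,\qquad \mathbb E[y_T\xi_T]=c^2\mathcal D_{\rm seq}/2.$$

Since $1-p\ge p$, the sequence $y_t=\min\{\lambda,b_0\tilde x_t\}$ is non-increasing. Apply Lemma 1(ii) with $w_t=\lambda-y_t$, first to $\pi$ and then to $\pi'$ with reward $-R$. This gives

$$\mathbb E[(\lambda-y_T)\Delta_T]\le2b_0\,\mathbb E[\lambda-y_T]=2\,\mathbb E[(\lambda-y_T)\xi_T]. \tag{9}$$

Let $W_t=\prod_{u\le t}\pi(a_u\mid s_u)/\rho(a_u\mid s_u)$, and define $W_t'$ likewise for $\pi'$. Under $\rho$, $M_t=W_t-W_t'$ is a martingale with $M_{-1}=0$. Both weights lie in $[0,p^{-t-1}]$ and have mean one. With $v_t=\mathbb E_\rho(M_t-M_{t-1})^2$,

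$$\sum_{u\le t}v_u=\mathbb E_\rho M_t^2\le2p^{-t-1}=\sum_{u\le t}\frac{2c^2}{\tilde x_u}.$$

The sequence $(1-\gamma)\gamma^ty_t^2$ decreases to zero. Summation by parts therefore gives

$$\mathbb E[y_T^2v_T]\le2c^2\,\mathbb E[y_T^2/\tilde x_T]=2c^2\,\mathbb E[y_T\xi_T].$$

Under $\rho$, $A(s_t,a_t)$ has mean zero given the past and $s_t$. Hence $\Delta_t=\mathbb E_\rho[(M_t-M_{t-1})A(s_t,a_t)]$, and Cauchy–Schwarz yields

$$\mathbb E[y_T\Delta_T]\le\sqrt{\mathcal D_{\rm seq}\,\mathbb E[y_T^2v_T]}\le2\,\mathbb E[y_T\xi_T]. \tag{10}$$

Adding (9) and (10) and dividing by $\lambda$ gives $\mathbb E\Delta_T\le2\mathbb E\xi_T=2F(\mathcal D_{\rm seq}/2;\tilde x_T,b_0)$. □

### Appendix A.5. Proof of Theorem 1(c)

*A chain with exits.* Take a finite Markov chain $(s_t)$, a function $\xi$ from its states to $[0,b_0]$, and $\beta\in[0,1]$. Put

$$G(s)=\mathbb E[\xi(s_T)\mid s_0=s],\qquad U(s)=\frac{B-\beta b_0-(1-\beta)G(s)}{1-\gamma}.$$

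At state $s$, one action of design mass $p$ *continues*: it pays $B-\beta(b_0-\xi(s))$ and follows the chain. Every other action *exits*: it pays

$$e(s)=(1-\gamma)\big(U(s)-\xi(s)/c^2\big)$$

and leads to an absorbing state at which every action pays $e(s)$. All rewards lie in $[0,B]$, because $G,\xi\in[0,b_0]$ and $b_0(1+(1-\gamma)/c^2)=B$.

We have $G(s)=(1-\gamma)\xi(s)+\gamma\,\mathbb E[G(s_1)\mid s_0=s]$. Taking $U$ as the value on the chain, continuing is therefore worth $U+\xi$, and exiting is worth $U-\xi/c^2$. Their $\rho$-average is $U$, so $V^\rho=U$ by uniqueness in the Bellman equation. Consequently

$$A(s,\text{continue})=\xi(s),\qquad\operatorname{Var}_{a\sim\rho}Q^\rho(s,a)=\xi(s)^2/c^2.$$

Let $\pi$ always continue. The design stays on the chain until time $t$ with probability $p^t$. Thus, for states $s$ of the chain,

$$d^\rho(s)=\mathbb E[p^T;s_T=s],\qquad g=\mathbb E\xi(s_T),\qquad c^2\mathcal D_{\rm seq}=\mathbb E[p^T\xi(s_T)^2]. \tag{11}$$

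For part (a) we use $\beta=0$. Then $\pi$ earns $B$ at every step and is optimal. Below, $\lambda$ is taken from (3), with $\lambda=b_0$ when $F$ equals its cap.

*Part (a), $C_0<C<\infty$.* Use the states $0,\dots,n,*$. At time $t<n$ the chain is at $t$. At time $n$ it is at $*$ with probability $q$ and otherwise at $n$. From time $n+1$ onward it is at $*$. By (2) and (11), $L(t)=p^t$ and $L(*)=1/C$. So $L(s_T)$ has the law of $X$, and A2 holds. With $\xi=\min\{\lambda/L,b_0\}$, (11) gives $\mathcal D_{\rm seq}\le D$ and $g=\Phi(D)$.

*Part (a), $C=\infty$.* The sequence $\xi_t=\min\{\lambda p^{-t},b_0\}$ is constant from some index $N$ onward. Use the chain $0\to1\to\cdots\to N\to N$ with $\xi(t)=\xi_t$. Again (11) gives $\mathcal D_{\rm seq}\le D$ and $g=\Phi(D)$.

*Part (a), $C\le C_0$.* Use an initial state $*$ and an absorbing state that pays $r\in[0,B]$. At $*$, the action of mass $p$ pays $B$ and stays, and $\pi$ plays it. Every other action pays $r$, stays with probability $\sigma$, and is otherwise absorbed. Then

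$$d^\rho(*)=\frac{1-\gamma}{1-\gamma(p+(1-p)\sigma)}$$

ranges over $[1/C_0,1]$ as $\sigma$ ranges over $[0,1]$. Choose $\sigma$ so that $d^\rho(*)=1/C$. The gain is $g=(B-r)(1-p/C)$. By (5), $\alpha(*)=g$, so $c^2\mathcal D_{\rm seq}=g^2/C$. Choosing $r$ so that $g=\Phi(D)$ gives $\mathcal D_{\rm seq}\le D$.

*Part (b).* Take the optimiser $(\xi_t)$ for $F(D/2;\tilde x_T,b_0)$. Scale it down if necessary so that $2\mathbb E\xi_T=\Psi(D)$. It is constant from some index $N\ge1$ onward. Build the chain with exits on $0\to\cdots\to N\to N$. Since $G(0)=\mathbb E\xi_T\le B/2\le b_0$, we can choose $\beta\in[0,1]$ with $U(0)=B/(2(1-\gamma))$.

Make a second copy in which each reward $r$ is replaced by $B-r$, and merge the two initial states. At the merged state, two actions of mass $p$ continue into the respective copies, and any other action pays $B/2$ for ever. The action values there are $U(0)+\xi_0$, $U(0)-\xi_0$ and $U(0)$. Their variance is $2p\xi_0^2=2\tilde x_0\xi_0^2/c^2$.

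At time $t\ge1$ the design is on each chain with probability $p^t$. Hence $c^2\mathcal D_{\rm seq}=2\mathbb E[\tilde x_T\xi_T^2]\le c^2D$. Let $\pi$ and $\pi'$ enter the first and second copies and then always continue. At absorbing states, here as above, let them agree with $\rho$. Both satisfy A1, and by (5) their normalised values differ by $2\mathbb E\xi_T=\Psi(D)$. □

### Appendix A.6. Proofs of the corollaries

*Corollary 1.* The bound and its sharpness are Theorem 1 with $B=\infty$. For $C>C_0$, the event $\{T\ge n\}$ contributes to $\mathbb E[1/X]$ the amount

$$\gamma^n\big((1-m)p^{-n}+mC\big)=(\gamma/p)^n+\gamma^n(1-1/C_0)\,C.$$

Thus $\Gamma=\mathbb E\,p^{-\min\{T,n\}}+\gamma^n(1-1/C_0)C$, which expands to (4). The inequality $\Gamma<C$ holds because $X\ge1/C$ and $\mathbb EX=1/C_0>1/C$. Finally $C\asymp p^{-n}$, so the last term of (4) has order $(\gamma/p)^n\asymp C^{1-\kappa}$. The three regimes follow. □

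*Corollary 2.* If $\gamma<p$, summing geometric series gives

$$c^2\,\mathbb E\,p^{-T}=\frac{(1-p)(1-\gamma)}{p-\gamma},\qquad c^2\,\mathbb E[1/\tilde x_T]=\frac{(1-\gamma)^2}{p-\gamma}.$$

If $\gamma\ge p$, both series diverge. Theorem 1 with $B=\infty$ now gives (i).

For (ii), choose $k$ with $b_0p^k\le\lambda<b_0p^{k-1}$, and put $S_k=(1-\gamma)\sum_{t<k}(\gamma/p)^t$. Equation (3) becomes

$$\Phi(D)=\lambda S_k+b_0\gamma^k,\qquad c^2D=\lambda^2S_k+b_0^2(\gamma p)^k/C_0.$$

As $D\to0$ we have $k\to\infty$. The pair $(\Phi,D)$ has order $(p^k,p^{2k})$ if $\gamma<p$, order $(kp^k,kp^{2k})$ if $\gamma=p$, and order $(\gamma^k,(\gamma p)^k)$ if $\gamma>p$. Eliminating $k$ proves the claim. □

*Corollary 3.* We use the classical conversion of a minorisation into discounting [15]. Put

$$\gamma'=\gamma(1-\delta),\qquad P'=\frac{P-\delta\nu}{1-\delta},\qquad\mu'=\frac{(1-\gamma)\mu+\gamma\delta\nu}{1-\gamma'}.$$

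For each policy, the flow equations of $(P,\gamma,\mu)$ and $(P',\gamma',\mu')$ coincide on probability vectors. Occupancies and normalised values therefore agree. The Bellman equations for $Q^\rho$ differ by the constant $\gamma\delta\,\mathbb E_\nu V^\rho$, so the two action-value functions differ by a constant and the couplings agree. Apply Theorem 1 to the primed MDP.

Conversely, every instance at discount $\gamma'$ arises in this way, by taking $\mu=\nu=\mu'$ and $P=(1-\delta)P'+\delta\nu$. Exactness follows. □
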